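# Safe Multi-Agent Policy Optimisation from Own Costs Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard design in safe multi-agent reinforcement learning lets each agent take a reward step and correct it using only its own costs. We show that the safety theorem given for this design by Gu et al. (2021) is false, and we determine when the design can be made safe. We consider finite constrained Markov games, small steps, and corrections whose multipliers are bounded and vanish away from the constraint boundary. For almost every choice of thresholds, such corrections can keep all iterates safe against all reward steps if and only if an *interference matrix* of the tight constraints is always completely-S. In that case no communication is needed. A multiplier inversely proportional to the agent's own slack succeeds, although projecting onto the agent's linearised constraint can fail.

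If the condition holds on the whole policy space and agents evaluate their own costs and the common return exactly, a search built on this rule is safe at every step. It improves the return at every accepted iteration and stops at an approximate KKT point of the team problem.

Dispensing with communication can be slow. We construct games with $M$ constraints in which a coordinator can use steps polynomially small in $M$. Every common monotone slack rule that tolerates factor-two errors needs steps of size $e^{-\Omega(\sqrt M)}$ relative to the safety margin.

## 1 Introduction

Agents that learn together usually have separate safety requirements. Each robot in a warehouse has its own limits on wear and collision risk, but whether it meets them depends on what the others do. A learning method must either tell every agent about every constraint or leave each constraint to its owner.

Multi-Agent Constrained Policy Optimisation (MACPO) takes the second route (Gu et al., 2021). Each agent follows the reward gradient and subtracts nonnegative multiples of its own cost gradients. The justification is a lemma stating that an agent's effect on its teammates' costs is of second order in the size of its update. From it, the authors deduce that their idealised policy iteration is safe and monotonically improving.

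That effect is in fact of first order, and the safety conclusion fails (Proposition 2). This exposes a basic difficulty. One agent's correction can endanger a second agent, whose correction endangers a third, and the disturbance can return amplified. When is it enough for every agent to look after its own constraints?

We answer this question for finite games and small steps, with bounded multipliers that act only near the boundary.

- **An exact condition (Theorem 3).** For almost all thresholds, safety against all reward steps is achievable exactly when every group of tight constraints can be relieved by a joint correction of that group. Necessity holds even if a fully informed coordinator chooses the multipliers. Sufficiency needs only a memoryless local rule.
- **Safety with monotonic improvement (Theorem 5).** If the condition holds on the whole policy space and evaluations are exact, agents reach an approximate KKT point of the team problem without observing each other's costs. Every executed policy is safe, and the accepted iterates improve monotonically.
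- **The cost of not coordinating (Propositions 6 and 7, Theorem 8).** MACPO's form of correction can fail even under the condition. A coordinator can always use polynomially small steps, and so can a local rule if the interference is strictly copositive. In general, a common monotone local rule that tolerates factor-two errors needs superpolynomially small steps.

## 2 Related Work

MACPO combines constrained policy optimisation (Achiam et al., 2017) with sequential trust region updates (Kuba et al., 2021). Zhao et al. (2023) give a first-order variant, and the original feasibility guarantee is still quoted (Zheng et al., 2026).

The closest convergence results share cost information. In Alatur et al. (2023), the updating agent solves a constrained MDP containing all constraints. Jordan and Kamgarpour (2025) keep all iterates feasible with a logarithmic barrier, but each player receives the value and its partial gradient of every constraint. Jordan et al. (2024) analyse independent learners with one common cost and leave agent-specific costs and private thresholds open. Here an agent uses only its own costs.

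The matrix class in our condition is classical in linear complementarity (Cottle, 1980). For a constant reflection matrix, it characterises the existence of obliquely reflected paths and Brownian motions in an orthant (Reiman and Williams, 1988; Bernard and El Kharroubi, 1991; Taylor and Williams, 1993). Those results concern reflections determined jointly and instantaneously, which corresponds to our coordinator. Our necessity proof adapts their separating-vector argument.

Local corrections also have continuous-time precedents. With a constant matrix and an exponential penalty, the multipliers follow a Lotka–Volterra system, whose boundedness is governed by the same class (Hofbauer and Sigmund, 1998, Chapter 15). Lépingle (2013) studies inverse-distance repulsion in the quadrant. We treat policy-dependent matrices, discrete steps and inexact multipliers while retaining exact feasibility. To our knowledge, the convergence theorem and the step-size lower bound have no counterpart in these works.

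## 3 Problem Formulation

We use the cooperative constrained Markov game of Gu et al. (2021). It has $n$ agents, a finite state space $\mathcal S$, finite action spaces and a discount $\gamma<1$. The set $\Pi$ of stationary product policies $\pi=(\pi^1,\dots,\pi^n)$ is a product of simplices. A common reward in $[0,1]$ has discounted return $J(\pi)$.

There are $M$ constraints. Constraint $k$ belongs to agent $o(k)$ and has a cost $C_k(s,a^{o(k)})\in[0,1]$, a discounted total $J_k(\pi)$ and a threshold $c_k$. Its *slack* is
$$z_k(\pi)=c_k-J_k(\pi).$$
A policy is *safe* if all slacks are nonnegative. Its set of *tight* constraints is $I(\pi)=\{k:z_k(\pi)=0\}$.

All these functions are smooth on $\Pi$. Fix $G,\beta>0$ such that, for all $k$, all $\pi,q\in\Pi$ and all $u\in[0,1]$,
$$|\langle\nabla z_k(\pi),q-\pi\rangle|\le G,\qquad |z_k(\pi+u(q-\pi))-z_k(\pi)-u\langle\nabla z_k(\pi),q-\pi\rangle|\le\beta u^2. \tag{1}$$
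For a vector, $|\cdot|$ is the $\ell_1$ norm. Vector inequalities are entrywise.

**Own-cost updates.** Each constraint has a *recovery direction* $r_k(\pi)$. It is continuous in $\pi$, changes only the policy of $o(k)$, and satisfies $\pi+r_k(\pi)\in\Pi$. One example is a projected gradient step of the owner on $J_k$. Another is the natural gradient
$$r_k(\pi)(a|s)=-(1-\gamma)\,\pi^i(a|s)A^i_k(s,a),\qquad i=o(k),$$
where $A^i_k$ is the advantage of agent $i$'s action for cost $k$.

An *own-cost update* is
$$\pi_{t+1}=\pi_t+\eta\Big(v_t+\sum_k\lambda_{k,t}\,r_k(\pi_t)\Big),\qquad \lambda_{k,t}\ge0. \tag{2}$$
The *proposal* $v_t$ comes from an arbitrary reward learner and satisfies $\pi_t+v_t\in\Pi$. Given a margin $\sigma>0$, we require $\lambda_{k,t}=0$ whenever $z_k(\pi_t)\ge\sigma$, so that corrections leave the learner alone away from the boundary. We also require $u_t:=\eta(1+|\lambda_t|)\le1$. Then $\pi_{t+1}=\pi_t+u_t(q-\pi_t)$ for some $q\in\Pi$, and (1) applies. For tabular softmax policies, MACPO's update has the form (2) to first order, with natural gradient directions.

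**Definition (protection).** A way of choosing multipliers *protects* a compact set $\mathcal K\subseteq\Pi$ if the following holds. From every $\pi_0\in\mathcal K$ with all slacks at least $\sigma$, and for all adaptively chosen proposals, every iterate up to and including the first one outside $\mathcal K$ is safe.

For $\mathcal K=\Pi$, this is safety for all time.

**Definition (interference).** The *interference matrix* has entries
$$R_{lk}(\pi)=\langle\nabla z_l(\pi),r_k(\pi)\rangle .$$
Write $R_U$ for the principal submatrix on a set $U$ of constraints. The matrix $R_I$ is *completely-S* if, for every nonempty $U\subseteq I$, there is $x\ge0$ with $R_Ux>0$.

Thus $R_{lk}$ measures how much a correction for $k$ helps $l$. For natural gradients it is the covariance of $A^{o(k)}_l$ and $A^{o(k)}_k$ under the owner's policy, averaged over the normalised discounted state distribution.

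For two constraints, the condition asks for a positive diagonal and excludes only the case $R_{12},R_{21}<0$ with $R_{12}R_{21}\ge R_{11}R_{22}$. If all agents have the same cost, each column is constant and a positive diagonal suffices. The benchmark costs of Gu et al. depend on the position of the whole robot and are shared in this way.

The condition is known to be invariant under transposition (Reiman and Williams, 1988).

**Lemma 1.** *If $R_I$ is completely-S, then for every nonempty $U\subseteq I$ there is $w\ge0$ with $w^\top R_U>0$.*

See the proof in Appendix A.

Suppose $R_{I(\pi)}(\pi)$ is completely-S at every safe $\pi$ in a compact set $\mathcal K$. By Lemma 1 and compactness, there is a *modulus* $\alpha\in(0,G]$ with the following property. For each such $\pi$ and each nonempty $U\subseteq I(\pi)$, there are probability vectors $x,w$ on $U$ with
$$R_U(\pi)x\ge\alpha,\qquad w^\top R_U(\pi)\ge\alpha. \tag{3}$$

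## 4 Own-Cost Constrained Policy Optimisation

We first show why a new guarantee is needed. We then give the exact condition for safety and use it to obtain monotonic improvement.

### 4.1 Own Surrogate Costs Do Not Certify Safety

**Proposition 2.** *There is a two-agent game in which Algorithm 1 of Gu et al. (2021), with exact advantages and a strictly safe initial policy, is unsafe after one iteration in either update order.*

See the proof in Appendix A. Their surrogate-cost lemma replaces the cost advantage of the joint action by that of the owner's action. This discards the effect of the other agents on the next state. The discarded term is linear in their updates, whereas the KL penalty meant to cover it is quadratic.

### 4.2 The Exact Condition for Safety

**Definition (barrier rule).** The multipliers follow the *barrier rule* if
$$\lambda_k\le\frac{\sigma}{z_k}\ \text{ always},\qquad \lambda_k\ge\frac{\sigma}{2z_k}\ \text{ if }z_k<\frac\sigma2,\qquad \lambda_k=0\ \text{ if }z_k\ge\sigma .$$

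An agent can follow this rule from an estimate of its own slack that is correct within a factor $\sqrt2$.

**Theorem 3.** *Let $\Omega$ be relatively open in $\Pi$, for example $\Omega=\Pi$. Consider the following statements.*

*(a) The matrix $R_{I(\pi)}(\pi)$ is completely-S at every safe $\pi\in\Omega$.*

*(b) For every compact $\mathcal K\subseteq\Omega$ there is $\Lambda$ such that the barrier rule protects $\mathcal K$, with all multipliers at most $\Lambda$, for all sufficiently small $\sigma$ and all*
$$\eta\le\frac{\sigma}{40GM\Lambda^2}. \tag{4}$$

*(c) For every compact $\mathcal K\subseteq\Omega$ there is $\Lambda$ such that, along some sequence $(\sigma,\eta)\to(0,0)$, a coordinator who knows the game and the learner can protect $\mathcal K$ with multipliers in $[0,\Lambda]$.*

*Then (a) implies (b), with $\Lambda=(512\,G^2M^2/\alpha^2)^M$, and (b) implies (c). For Lebesgue-almost every threshold vector, (c) implies (a).*

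See the proof in Appendix B. The theorem says that, for almost all thresholds, coordinating the multipliers does not enlarge the class of games that can be protected.

The obvious potential, the sum of the agents' barriers, need not decrease under corrections, because $\lambda^\top R\lambda$ can be negative. We instead track the most endangered *group* of constraints. Put
$$\omega=\frac{\alpha}{8GM},\qquad H=\frac8{\omega^2},\qquad \Lambda=H^M .$$
Appendix B constructs Lipschitz probability vectors $w^U(\pi)$ on each nonempty $U$ from (3). Define
$$V(\pi)=\min_{U\ne\emptyset}V_U(\pi),\qquad V_U(\pi)=H^{1-|U|}\sum_{l\in U}w^U_l(\pi)z_l(\pi).$$
The discount on larger groups forces a gap. Every constraint outside a nearly minimising group has much more slack than those inside, so its correction is too weak to matter.

**Lemma 4.** *Assume (a) and fix a compact $\mathcal K\subseteq\Omega$. There is a constant $C$ such that the following holds for all sufficiently small $\sigma$ and all $\eta$ satisfying (4). Let $\pi\in\mathcal K$ have $V(\pi)\ge\sigma/\Lambda$, and let $\pi'$ follow from it by the barrier rule with proposal $v$. Then:*

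*(i) All multipliers are at most $\Lambda$, and $V(\pi')\ge0.8\,V(\pi)$.*

*(ii) If $V(\pi)\le3\sigma$, then for some $\theta\in[1/\Lambda,1]$,*
$$V(\pi')\ge V(\pi)+\theta\eta\Big(\frac\alpha3|\lambda|-e-C\sigma\Big).$$
*Here $e$ is the largest value of $(-\langle\nabla z_l(\pi),v\rangle)_+$ over constraints with $z_l(\pi)\le C\sigma$, or zero if there are none.*

### 4.3 Monotonic Improvement without Sharing Costs

An agent's reward gradient does not show the corrections that its step will force on others. The common return, measured after those corrections, does include them. We use this in a direct search (see Kolda et al., 2003).

Call a safe $\pi$ *$\varepsilon$-stationary* if $\langle\nabla J(\pi),q-\pi\rangle\le\varepsilon$ for every $q\in\Pi$ satisfying
$$z_l(\pi)+\langle\nabla z_l(\pi),q-\pi\rangle\ge0\quad\text{for all }l .$$
The comparison allows all agents to move together. For $\varepsilon=0$, this is the KKT condition of the team problem.

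Let $m_{i,s,a}(\pi)$ be the displacement that replaces $\pi^i(\cdot|s)$ by the point mass at $a$. Given $\ell>0$, a *pattern* consists of $M+2$ triples $(i_j,s_j,a_j)$ and weights $\theta_j\in\{0,\ell,2\ell,\dots\}$ with sum at most one. The agents agree beforehand on an ordering of all patterns.

**Algorithm 1: Own-Cost Safe Policy Iteration**

1. Set $\sigma=\ell^2$, $T=\lceil40GM\Lambda^2/\ell\rceil$ and $\eta=\ell/T$. Take the initial policy as the checkpoint $\pi$.
2. For each pattern in turn:
   - Each agent forms its own component of $q=\pi+\sum_j\theta_jm_{i_j,s_j,a_j}(\pi)$.
   - Starting from $\pi$, run $T$ steps of (2) with $v_t=q-\pi_t$ and the barrier rule.
   - If $J(\pi_T)\ge J(\pi)+\ell^2$, accept $\pi_T$ as the checkpoint and restart step 2. Otherwise each agent restores its component of $\pi$.
3. If no pattern is accepted, return $\pi$.

Each agent uses only its own slacks, its own recovery directions and the common return.

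**Theorem 5.** *Assume (a) with $\Omega=\Pi$, and assume exact evaluations. Let $\ell$ be sufficiently small and let all initial slacks be at least $\ell^2$. Then every policy executed by Algorithm 1 is safe, and the return increases strictly from each checkpoint to the next. After $O(\ell^{-2})$ accepted iterations and $O(\ell^{-M-5})$ steps, the algorithm returns an $O(\ell)$-stationary policy. The constants depend on the game and the recovery directions.*

See the proof in Appendix C. Monotonicity concerns the checkpoints. During a trial, the return may fall by $O(\ell)$.

### 4.4 When Polynomial Steps Suffice

The step size in (4) is exponentially small in $M$. Coordination avoids this, as does a stronger assumption on the interference.

**Proposition 6.** *Assume (a), and let $\alpha$ be a modulus for a compact $\mathcal K\subseteq\Omega$. For all sufficiently small $\sigma$:*

*(i) A coordinator can protect $\mathcal K$ whenever $\eta\le\sigma\alpha^2/(2304\,G^3M)$. This holds even if each requested multiplier is scaled by an arbitrary factor in $[\frac12,1]$ at each step.*

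*(ii) Suppose also that $x^\top R_{I(\pi)}(\pi)x\ge\alpha$ for every safe $\pi\in\mathcal K$ and every probability vector $x$ on $I(\pi)$. Then the local rule $\lambda_k=(12G/\alpha)(1-z_k/\sigma)_+$ protects $\mathcal K$ whenever $\eta\le\sigma\alpha^2/(2304\,G^3M^3)$.*

See the proof in Appendix D.

## 5 Hard Instances

Both of our negative examples come from one family of games. Let $B$ be an $M\times M$ matrix with entries in $[-5,5]$, a positive diagonal and equal positive row sums. Let $f\in\{0,1\}^M$ and $\kappa=1/(2M(1+5M))$.

There are agents $0,1,\dots,M$ with actions in $\{0,1\}$, and $\gamma=\frac12$. From the initial state, the game moves to an absorbing hazard state $l\in\{1,\dots,M\}$ with probability
$$\frac1{2M}+\kappa\Big(a^0f_l-\sum_{k\ge1}B_{lk}a^k\Big)\in\Big[0,\frac1M\Big].$$
Otherwise it moves to a harmless absorbing state. Agent $l\ge1$ pays cost one in hazard $l$ and has threshold $1/(2M)$. Agent $0$ has no constraint.

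Let $x_k$ be the probability that agent $k$ initially plays $1$, and let $x=(x_1,\dots,x_M)$. Then
$$z=\kappa(Bx-x_0f).$$
The direction $r_k$ raises $x_k$ by $\min\{\frac12,1-x_k\}$, which is a projected gradient step on the owner's cost. On the set $\mathcal K$ where $x_0,\dots,x_M\le\frac12$, we have $R=\kappa B/2$. We may take $G=1/(2M)$.

We first examine the *projection rule*, an idealisation of MACPO's correction. Each agent uses the least multiplier that restores its own linearised slack to $\sigma$, subject to a trust region cap $\Lambda>0$. When the owner's own proposal is zero, this is
$$\lambda_k=\min\Big\{\Lambda,\ \frac{(\sigma-z_k)_+}{\eta R_{kk}}\Big\}.$$

**Proposition 7.** *There is a game in this family with four constraints and $R$ completely-S throughout $\mathcal K$, in which the projection rule fails to protect $\mathcal K$ for all sufficiently small $\sigma$, $\eta$ and $\eta\Lambda$.*

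So no reduction of the step size relative to the margin repairs this rule. The next theorem shows that common monotone rules with the barrier rule's error tolerance must sometimes be slow.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. For every even $M\ge4$ there is a game in this family, with $R$ completely-S throughout $\mathcal K$, such that for all sufficiently small $\sigma$:*

*(i) A coordinator protects $\mathcal K$ with $\eta=c\sigma/M^4$, even under factor-two errors in its multipliers.*

*(ii) Let $\varphi:[0,\infty)\to[0,\infty)$ be nonincreasing, vanish on $[\sigma,\infty)$ and satisfy $\eta(1+M\varphi(0))\le1$. If every choice of multipliers $\lambda_k\in[\varphi(z_k)/2,\varphi(z_k)]$ protects $\mathcal K$, then*
$$\eta\le384\,M^2\,4^{-\sqrt{M/2}}\,\sigma .$$

See Appendix E for both proofs.

## 6 Conclusion

Own-cost corrections are not safe in general. For small steps, bounded multipliers and almost all thresholds, they can be made safe exactly when the interference among tight constraints is completely-S. When this holds on the whole policy space, exact evaluations of own costs and the common return suffice for safety, monotonic improvement and approximate team stationarity.

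The necessity result concerns updates of the form (2) with fixed recovery directions. It does not cover agents that restrict their proposals on behalf of others. Two questions remain open. One is the gap between the exponents $\sqrt M$ and $M\log M$ in our step-size bounds. The other is whether Theorem 8 extends to exact or agent-specific rules.

## A Proofs of Preliminary Results

We use Ville's alternative, a form of the minimax theorem. For a real matrix $A$, exactly one of the following holds: some $x\ge0$ has $Ax>0$, or some nonzero $y\ge0$ has $y^\top A\le0$.

**Proof of Lemma 1.** Suppose the claim fails, and let $U$ be a minimal set for which it fails. Ville's alternative gives a nonzero $y\ge0$ with $R_Uy\le0$. By hypothesis and a small perturbation, there is $x>0$ with $R_Ux>0$.

Take the largest $t\ge0$ such that $y'=y-tx\ge0$. Then $y'$ has a zero entry and $R_Uy'\le0$. Also $y'\ne0$, since either $t=0$ or $R_Uy'<0$. The support $U'$ of $y'$ is therefore a nonempty proper subset of $U$ with $R_{U'}y'\le0$. No $w\ge0$ can then satisfy $w^\top R_{U'}>0$, contradicting minimality. ∎

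**Proof of Proposition 2.** Take $\gamma=\frac12$ and actions in $\{0,1\}$. At the initial state, the reward is $a^1$ and agent $i$ pays $a^i$. The game then moves to an absorbing hazard if $a^1=1$, and to a harmless absorbing state otherwise. Agent 2 pays one per step in the hazard. All other rewards and costs are zero.

If $x,y$ are the initial probabilities of action 1, then
$$J=x,\qquad J_1=x,\qquad J_2=x+y.$$
Take $c_1=10$, $c_2=1.02$ and $x=y=\frac12$. The reward advantage and both own-cost advantages have maximal absolute value $\frac12$. Hence all penalty coefficients in their algorithm equal $4\gamma\cdot\frac12/(1-\gamma)^2=4$.

Agent 2 cannot affect the reward, so its KL-penalised objective is maximised by keeping its policy. In either order, agent 1 receives the KL radius $0.02/4=0.005$, and its own constraint is inactive. Moving to $x=\frac12+t$ has divergence $-\frac12\log(1-4t^2)$ and objective $t+2\log(1-4t^2)$.

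This objective is concave and increasing on $[0,0.06]$. The radius therefore binds, giving $t=\frac12\sqrt{1-e^{-0.01}}>0.049$. The new cost is $J_2>1.049>c_2$. ∎

## B Proofs of Lemma 4 and Theorem 3

Constants $C$ may depend on the game, the recovery directions and $\mathcal K$, but not on $\sigma$ or $\eta$.

**Construction of the weights.** Fix a nonempty $U$. Let $F_U$ be the compact set of safe policies in $\mathcal K$ at which all constraints in $U$ are tight.

At a point of $F_U$, mix the vector $w$ from (3) with the uniform vector on $U$, giving the latter weight $\alpha/(8G)$. The result has entries at least $\omega$ and satisfies $w^\top R_U\ge3\alpha/4$. By continuity, it satisfies $w^\top R_U\ge\alpha/2$ nearby. Both requirements are convex in $w$.

Take a finite cover of $F_U$ by such neighbourhoods, and use the uniform vector away from $F_U$. A Lipschitz partition of unity gives a Lipschitz probability vector $w^U(\pi)$ on all of $\Pi$, with entries at least $\omega$. By compactness there is $\zeta>0$ such that, for every $U$,
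$$w^U(\pi)^\top R_U(\pi)\ge\frac\alpha2\quad\text{if $\pi\in\mathcal K$ is safe and }\max_{l\in U}z_l(\pi)\le\zeta. \tag{5}$$
If $F_U$ is empty, (5) is vacuous for small $\zeta$.

Singletons give $V\le\min_lz_l$, so $V>0$ implies safety. At safe policies,
$$H^{1-M}\min_lz_l\le V\le\min_lz_l. \tag{6}$$

**Proof of Lemma 4.** (i) All slacks are at least $\sigma/\Lambda$, so $\lambda_k\le\Lambda$. By (4),
$$u=\eta(1+|\lambda|)\le2M\Lambda\eta\le\frac{\sigma}{20G\Lambda}. \tag{7}$$
For small $\sigma$, we have $u\le1$, and (1) gives $|z_l(\pi')-z_l(\pi)|\le2Gu\le z_l(\pi)/10$. Each weight changes by at most $Cu\le\omega/10$. Hence $V_U(\pi')\ge0.81\,V_U(\pi)$ for every $U$, which proves (i).

(ii) It suffices to prove the claimed lower bound for each $V_U(\pi')$, with $\theta$ depending on $U$.

If $V_U(\pi)>2V(\pi)$, then $V_U(\pi')\ge1.6\,V(\pi)$. This suffices with $\theta=1$, because (7) gives
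$$\eta\alpha|\lambda|\le Gu\le V(\pi)/20. \tag{8}$$

Now suppose $V_U(\pi)\le2V(\pi)$. Then $\max_Uz_l\le6H^{M-1}\sigma/\omega$, so (5) applies for small $\sigma$.

For $j\notin U$, we have $V_{U\cup\{j\}}\ge V\ge V_U/2$. Consequently
$$\max_{U\cup\{j\}}z_l\ \ge\ \frac H2\sum_{l\in U}w^U_lz_l\ \ge\ \frac4\omega\max_Uz_l .$$
Since $4/\omega>1$, the maximum on the left is $z_j$.

If $\lambda_j>0$, then $z_j<\sigma$. Every $k\in U$ then has $z_k\le\omega z_j/4<\sigma/2$, and so
$$\lambda_k\ge\frac\sigma{2z_k}\ge\frac2\omega\lambda_j .$$
Summing over $j\notin U$ gives
$$\sum_{j\notin U}\lambda_j\le\frac{M\omega}2|\lambda_U|=\frac\alpha{16G}|\lambda_U| .$$
In particular $|\lambda|\le\frac{17}{16}|\lambda_U|$. Using (5) and $|R_{lj}|\le G$, we obtain
$$\sum_{l\in U}w^U_l(R\lambda)_l\ge\Big(\frac\alpha2-\frac\alpha{16}\Big)|\lambda_U|\ge\frac{7\alpha}{17}|\lambda| .$$

The proposal lowers $\sum_Uw^U_lz_l$ by at most $\eta e$ to first order. The Taylor remainder is at most $\beta u^2\le C\sigma u$. The change in the weights contributes at most $C\sigma u$, because the slacks in $U$ are $O(\sigma)$. Therefore
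$$V_U(\pi')-V_U(\pi)\ge H^{1-|U|}\eta\Big(\frac{7\alpha}{17}|\lambda|-e-C\sigma(1+|\lambda|)\Big).$$
For $C\sigma\le\alpha/20$, this proves (ii) with $\theta=H^{1-|U|}$. ∎

**Proof of Theorem 3.**

*(a) implies (b).* We show that $V\ge\sigma/\Lambda$ is preserved by every step taken from $\mathcal K$. It holds initially by (6).

If $V>2\sigma/\Lambda$, Lemma 4(i) preserves it. Otherwise (6) gives $\min_lz_l\le2\sigma/H<\sigma/2$, so
$$|\lambda|\ge H/4\ge6G/\alpha .$$
Since $e\le G$, and $C\sigma\le G$ for small $\sigma$, Lemma 4(ii) shows that $V$ does not decrease. All slacks therefore remain at least $\sigma/\Lambda$.

*(b) implies (c).* The coordinator can follow the barrier rule.

*(c) implies (a).* Apply Sard's theorem to $(J_k)_{k\in U}$ on the relative interior of each face of $\Pi$, for each $U$. It shows that almost every threshold vector has the following property. At every policy, the gradients of the tight constraints are linearly independent along the smallest face containing that policy. Fix such thresholds.

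Suppose (a) fails at a safe $\pi^*\in\Omega$. Ville's alternative gives a nonempty $U\subseteq I(\pi^*)$ and a probability vector $y$ on $U$ with $y^\top R_U(\pi^*)\le0$. Put $W=\sum_{l\in U}y_lz_l$.

By independence, there is a direction $v$ along the face with $\langle\nabla W(\pi^*),v\rangle<0$. It changes only coordinates that are positive at $\pi^*$. After shortening it, we may assume $\pi+v\in\Pi$ for all $\pi\in\Pi$ near $\pi^*$. Write $\langle\nabla W(\pi^*),v\rangle=-3\mu$.

Let $\mathcal K\subseteq\Omega$ be a compact neighbourhood of $\pi^*$, and let $\Lambda$ be given by (c). By continuity, on a small open neighbourhood $\mathcal O\subseteq\mathcal K$ of $\pi^*$,
$$\Big\langle\nabla W,\ v+\sum_{k\in U}\lambda_kr_k\Big\rangle\le-2\mu\quad\text{for all }\lambda\in[0,\Lambda]^U .$$

By independence and the inverse function theorem, we can prescribe the slacks in $I(\pi^*)$ to be any small values. Thus there is $\pi^\circ\in\mathcal O$ whose slacks are zero on $U$ and positive elsewhere. There are also policies $\pi^\sigma\to\pi^\circ$ whose slacks on $U$ equal $\sigma$. Choose a neighbourhood $\mathcal O'\subseteq\mathcal O$ of $\pi^\circ$ on which the slacks outside $U$ are bounded away from zero.

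For small $\sigma$, start at $\pi^\sigma$ and propose $v$ at every step. Inside $\mathcal O'$, only multipliers in $U$ can be nonzero. For small $\eta$, (1) shows that every step lowers $W$ by at least $\mu\eta$, whatever the coordinator does.

Within $\sigma/(\mu\eta)+1$ steps, $W$ is negative. The distance travelled is $O(\sigma+\eta)$, so the trajectory is still in $\mathcal O'$. Some slack is negative, contradicting (c). ∎

## C Proof of Theorem 5

The inequality $V\ge\sigma/\Lambda$ holds initially and is preserved within each trial. Every checkpoint is the initial policy or the end of a trial. Hence every executed policy is safe.

Each acceptance raises $J\in[0,1/(1-\gamma)]$ by at least $\ell^2$. There are $O(\ell^{-M-2})$ patterns, and $T=O(1/\ell)$. This gives monotonicity and both counts. It remains to prove stationarity.

**Total correction in a trial.** Let $\bar V=\min\{V,2\sigma\}$. We claim that every step satisfies
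$$\bar V(\pi_{t+1})\ge\bar V(\pi_t)+\eta\Big(\frac\alpha{3\Lambda}|\lambda_t|-e_t-C\sigma\Big).$$
If $V(\pi_t)\le\sigma$, this follows from Lemma 4(ii), since (8) keeps the right side below $2\sigma$. If $V(\pi_t)>\sigma$, then $\lambda_t=0$. In that case the claim follows from Lemma 4(ii) when $V(\pi_t)\le3\sigma$, and from Lemma 4(i) otherwise. Summing over a trial gives
$$\eta\sum_t|\lambda_t|\le C\Big(\sigma+\eta\sum_te_t\Big). \tag{9}$$

**A successful pattern.** Suppose the checkpoint $\pi$ is not $\varepsilon$-stationary, with witness $\tilde q$. The vector
$$\frac{\tilde q-\pi}{n|\mathcal S|}=\sum_{i,s,a}\frac{\tilde q^i(a|s)}{n|\mathcal S|}\,m_{i,s,a}(\pi)$$
is a convex combination of elementary displacements. Map it to $\mathbb R^{M+1}$ by taking inner products with $\nabla J(\pi)$ and the $\nabla z_l(\pi)$. By Carathéodory's theorem, a convex combination of $M+2$ displacements has the same image.

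Rounding its weights down to multiples of $\ell$ gives a pattern whose target $q$ satisfies
$$\langle\nabla J(\pi),q-\pi\rangle\ge\frac\varepsilon{n|\mathcal S|}-C\ell,\qquad \langle\nabla z_l(\pi),q-\pi\rangle\ge-z_l(\pi)-C\ell .$$

During its trial, multipliers are at most $\Lambda$ and $T\eta=\ell$. Hence $\|\pi_t-\pi\|\le C\ell$. Any constraint with $z_l(\pi_t)\le C\sigma$ therefore has $z_l(\pi)\le C\ell$, and so $e_t\le C\ell$. By (9) and $\sigma=\ell^2$,
$$\eta\sum_t|\lambda_t|\le C\ell^2 .$$
Expanding $J$ along the trial now gives
$$J(\pi_T)-J(\pi)\ge\ell\Big(\frac\varepsilon{n|\mathcal S|}-C\ell\Big)-C\eta\sum_t|\lambda_t|-CT\eta^2\ge\frac{\ell\varepsilon}{n|\mathcal S|}-C\ell^2 .$$
If $\varepsilon$ is a sufficiently large constant multiple of $\ell$, this trial is accepted. The algorithm can therefore stop only at an $O(\ell)$-stationary policy. ∎

## D Proof of Proposition 6

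Put $p_l=(\sigma-z_l)_+$. Suppose that, at safe policies in $\mathcal K$, the multipliers satisfy $|\lambda|\le\Lambda_1$ for some $\Lambda_1\ge1$, and
$$p^\top R\lambda\ge3G|p|\quad\text{whenever }\|p\|_2\ge\sigma/2. \tag{10}$$
We show that they protect $\mathcal K$ when $\sigma$ is small and $\eta\le\sigma/(16GM\Lambda_1^2)$.

We have $u\le2\Lambda_1\eta$. For small $\sigma$, it follows that $\beta u^2\le G\eta$ and that each slack changes by at most $2Gu$.

If $\|p\|_2<\sigma/2$, one step increases $\|p\|_2$ by at most $2Gu\sqrt M\le\sigma/4$. Otherwise, writing $\Delta z$ for the change in slacks, the change in $\frac12\|p\|_2^2$ is at most
$$-p^\top\Delta z+\tfrac12\|\Delta z\|_2^2\le-\eta G|p|+8MG^2\Lambda_1^2\eta^2\le0 .$$
Thus $\|p\|_2\le3\sigma/4$ throughout, which implies safety.

It remains to verify (10). Let $U$ be the support of $p$. By compactness, for small $\sigma$ the relevant hypothesis holds for $R_U$ with $\alpha/2$ in place of $\alpha$.

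(i) If $U$ is nonempty, some probability vector $x$ on $U$ has $p^\top Rx\ge\alpha|p|/2$. Hence some $k\in U$ has $(p^\top R)_k\ge\alpha|p|/2$. Request $\lambda_k=12G/\alpha$ and set the other multipliers to zero. Even if $\lambda_k$ is halved, (10) holds, with $\Lambda_1=12G/\alpha$.

(ii) Here $\lambda=12Gp/(\alpha\sigma)$, so $p^\top R\lambda\ge6G|p|^2/\sigma$. This gives (10), with $\Lambda_1=12GM/\alpha$. ∎

## E Proofs for the Hard Instances

Start with $x_0=0$ and equal values $x_1=\dots=x_M$, chosen so that every slack is $\sigma$. This is possible in $\mathcal K$ for small $\sigma$, because $B$ has equal positive row sums.

Define the *depth* $d_l=2(\sigma-z_l)/(\kappa\eta)$ and put $N=2\sigma/(\kappa\eta)$. A policy is unsafe exactly when some $d_l>N$. A *driving step* proposes to raise $x_0$ by $\frac12$. All other proposals are zero. From any point of $\mathcal K$, the depths change by
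$$f-B\lambda\ \text{ in a driving step},\qquad -B\lambda\ \text{ otherwise}.$$

**Proof of Proposition 7.** Take indices modulo 4, let $f=(1,0,0,0)$, and set
$$(Bx)_k=x_k-5x_{k-1}+5x_{k-2}.$$
For the full index set, $B\mathbf 1=\mathbf 1$. For a proper subset $U$, list its members cyclically, starting after a missing index. Giving them the weights $1,6,36$ in order yields $B_Ux>0$. So $B$ is completely-S.

Make one driving step. The rule is $\lambda_k=\min\{\Lambda,(d_k)_+\}$. If $y_k$ is the sum of the multipliers used so far by agent $k$, then
$$d_k=\mathbf 1[k\equiv1]+5y_{k-1}-5y_{k-2}-y_k .$$
Define a sequence indexed by the integers by $Y_j=0$ for $j\le0$ and
$$Y_j=\mathbf 1[j\equiv1]+5(Y_{j-1}-Y_{j-2})\quad(j\ge1).$$
The recurrence also holds at $j=-1,0$. By induction, $3Y_j\le Y_{j+1}\le6Y_j$ for $j\ge1$.

We claim that, for each $j\ge0$, the depth recursion reaches a state with
$$(y_{j-2},y_{j-1},y_j)=(Y_{j-2},Y_{j-1},Y_j),\qquad Y_{j-3}\le y_{j+1}\le Y_{j+1}.$$
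This holds initially with $j=0$. From such a state, as long as agents $j-1$ and $j$ are idle,
$$\begin{aligned}
d_{j+1}&=Y_{j+1}-y_{j+1},\\
d_j&=-5(y_{j+2}-Y_{j-2}),\\
d_{j-1}&=5(y_{j+2}-Y_{j-2})-5(y_{j+1}-Y_{j-3}).
\end{aligned}$$

Consider the steps until $y_{j+1}=Y_{j+1}$. Agent $j+1$ uses the cap $\Lambda$ in all but the last of them, and agent $j+2$ uses at most $\Lambda$. Hence $d_j,d_{j-1}\le0$ at the start of each step, and those two agents do remain idle.

The rule never uses a multiplier larger than the positive part of the current depth. Thus $y_{j+2}\le Y_{j+2}$ at the end, which proves the claim for $j+1$.

Counting steps also gives $y_{j+2}\le Y_{j-2}+Y_{j+1}+\Lambda$. Consequently
$$d_{j+2}=Y_{j+2}-y_{j+2}\ge Y_{j+2}/2-\Lambda .$$
This exceeds $N$ once $Y_{j+2}>2(N+\Lambda)$. At the first such $j$, every $y_k$ is $O(N+\Lambda+1)$. The policy has moved by $O(\sigma+\eta\Lambda+\eta)$ and is still in $\mathcal K$. ∎

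**Proof of Theorem 8.** Group the constraints into $L=M/2$ ordered pairs $(j^+,j^-)$. Put $b=1/(32M)$ and $f=\mathbf 1$. For either member $l$ of pair $i$, set
$$(B\lambda)_l=b\sum_k\lambda_k-\sum_{j<i}(\lambda_{j^+}-\lambda_{j^-}).$$
In any principal submatrix, a row from the earliest pair has all entries equal to $b$. So does a column from the latest pair. Hence $B$ is completely-S, and $\alpha=\kappa b/2$ is a modulus. Since $G/\alpha=O(M^2)$ and $GM=\frac12$, Proposition 6(i) gives part (i).

For part (ii), put $h(d)=\varphi(\sigma-\kappa\eta d/2)$, which is nondecreasing. The two members of a pair always have equal depth. If they use equal multipliers, their opposite effects on later pairs cancel.

*Phase 0.* Make driving steps with all multipliers equal to $h(d)$, for as long as the common depth $d$ has $h(d)<8$. Each step raises $d$ by at least $1-8bM=\frac34$. Make no driving steps afterwards.

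*Phase $j$, for $1\le j<L$.* Call the pairs after $j$ the *front*. They have a common depth $D$, which is the largest depth. Pair $j$ has depth $d$, and $d=D$ when the phase begins. Agent $j^-$ uses $h(d)/2$, while every other agent uses its full multiplier. Continue for as long as $h(d)\ge h(D)/4$.

During such a step, $b|\lambda|\le bMh(D)\le h(d)/8$. Pairs $1,\dots,j$ lose depth $b|\lambda|$, and the front gains
$$\frac{h(d)}2-b|\lambda|\ \ge\ \frac38h(d)\ \ge\ \max\Big\{3b|\lambda|,\frac34\Big\}. \tag{11}$$

*The trajectory stays in $\mathcal K$.* While the iterates are safe, phase 0 has at most $4N/3$ steps. By (11), the later multipliers sum to at most $N/(3b)$. Every $x_k$ is therefore $O(M^3\sigma)$, so these iterates lie in $\mathcal K$ for small $\sigma$. Because the rule protects $\mathcal K$, all iterates are safe. By (11), every phase then ends.

*Counting phases.* Let $D_j$ and $D_{j+1}$ be the depths of the front at the beginning and end of phase $j$. Let $\delta_j$ be the depth lost by pair $j$ in that phase. The stopping rule and (11) give
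$$h(D_{j+1})>4h(D_j-\delta_j),\qquad D_{j+1}-D_j\ge3\delta_j,\qquad D_{j+1}-D_j\ge\tfrac38h(D_j)\ge3 .$$
In particular, $N\ge3$ and $h(D_j)\le8N/3$ for $j<L$.

Fix $j$, and suppose $h(D_{i+1})\le4h(D_j)$ for some $i>j$. Then $h(D_i-\delta_i)<h(D_j)$, so monotonicity gives $\delta_i>D_i-D_j$. Hence
$$D_{i+1}-D_j\ge4(D_i-D_j).$$
Thus, until $h$ has quadrupled at the front, the distance from $D_j$ quadruples in every phase after the first. This distance is at least $3$ after the first phase and cannot exceed $N$. With $m=\lfloor\log_4N\rfloor+2$, it follows that
$$h(D_{j+m})>4h(D_j)\quad\text{whenever }j+m\le L.$$

Since $h(D_1)\ge8$, we obtain
$$8\cdot4^{\lfloor(L-2)/m\rfloor}\le h(D_{L-1})\le8N/3 .$$
Therefore $\lfloor(L-2)/m\rfloor\le m-2$, which gives $L\le m^2$ and $N\ge4^{\sqrt L-2}$. Substituting $N=2\sigma/(\kappa\eta)$ and $1/\kappa\le12M^2$ proves part (ii). ∎
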